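# Exact second order cone counterparts of chance constraints under uniform distributions on polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs whose data are affine functions of a random vector distributed uniformly on a polytope. When the polytope is centrally symmetric, we prove that an individual chance constraint with risk level at most 1/2 is exactly equivalent to a finite system of second order cone (SOC) constraints with auxiliary variables. This includes the distributionally robust constraint over symmetric non-increasing densities on a box, for which Calafiore and El Ghaoui gave only a sufficient condition. For an arbitrary polytope, we prove the same for conditional value-at-risk constraints, and for joint chance constraints and expected recourse costs with random right-hand sides. These are existence theorems, and we do not bound the size of the systems. The result on individual constraints fails if the polytope is replaced by the product of a disc and an interval.

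## 1 Introduction

Consider the linear program

$$\min_{x\in\mathbb R^n} c^Tx\quad\text{subject to}\quad a_i^Tx+b_i\le 0,\quad i=1,\dots,m,\tag{1.1}$$

with random data. Chance-constrained programming [5] replaces a random inequality by the requirement

$$\operatorname{Prob}\{a^Tx+b\le0\}\ge1-\epsilon.\tag{1.2}$$

When only the $b_i$ are random, one also considers the joint constraint

$$\operatorname{Prob}\{a_i^Tx+b_i\le0,\ i=1,\dots,m\}\ge1-\epsilon.\tag{1.3}$$

Two basic questions are whether these constraints are convex, and whether they can be rewritten in a standard deterministic form. Much is known about the first. Constraint (1.3) is convex for log-concave data [16]. Constraint (1.2) is convex for $\epsilon\le1/2$ when the data are Gaussian [22], uniform on a symmetric convex body [12, 14], or symmetric and log-concave [13].

Much less is known about the second. Calafiore and El Ghaoui [4] showed that (1.2) is a single SOC constraint for radial distributions, such as the uniform distribution on an ellipsoid. For the uniform distribution on a box, they pointed out that the convexity theorem supplies no conic form of the constraint [4, Remark 3.1], and gave a sufficient condition instead. Conservative approximations are the usual substitute; see [15].

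Convexity alone does not settle this question. Some convex semialgebraic sets have no SOC representation [7], and some have no semidefinite representation either [18]. The general positive results are due to Helton and Nie [11] for semidefinite representations, and to Scheiderer for SOC representations. Scheiderer's theorems cover closed convex semialgebraic sets in the plane [19], and compact ones whose boundary is Nash-smooth (analytic and semialgebraic) and strictly positively curved [20]. The feasible sets generated by polytopes violate these boundary assumptions. They are singular along hyperplane arrangements, and their curvature can tend to zero at different rates in different directions.

In this paper we show that exact SOC counterparts exist nonetheless. Let the data be affine functions of a vector that is uniform on a polytope $K$. Each of the following has an exact finite SOC representation:

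- the expected violation $E(a^Tx+b)_+$, and hence conditional value-at-risk constraints (Theorem 3.1);
- the individual constraint (1.2), when $K$ is centrally symmetric and $\epsilon\le1/2$ (Theorem 4.1);
- the joint constraint (1.3), at every risk level (Theorem 5.1);
- the expected cost of a second-stage linear program in which only the right-hand side is random (Theorem 5.2).

The proofs cover the feasible set by thin simplices on which the coordinates have widely separated scales. On each simplex we write the gap between a function and its tangent planes as a weighted sum of squares. The covering is obtained by compactness, so it gives no size estimate. Note that even evaluating the probability in (1.2) for a box is #P-hard [6].

### 1.1 Setup and Notation

Throughout, $K\subset\mathbb R^k$ is a polytope with nonempty interior and $\omega$ is uniform on $K$. For a single constraint we write

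$$d=\begin{bmatrix}a\\ b\end{bmatrix}=\hat d+Q\omega,\qquad \tilde x=\begin{bmatrix}x\\1\end{bmatrix},$$

where $Q$ is an arbitrary matrix.

A set is *representable* if it is the projection of the solution set of finitely many SOC constraints. A function is representable if its epigraph is. Representability is preserved by finite intersections, affine images and preimages, and nonnegative combinations of functions. Positive semidefiniteness of a $2\times2$ matrix is representable, and so is the inequality $w\le(z_1\cdots z_r)^{1/r}$ with $z\ge0$; see [3]. A set $S$ is *locally representable* at a point if $S\cap B$ is representable for some box $B$ centered there.

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We use Prékopa's theorem that marginals of log-concave functions are log-concave [16], and the Brunn–Minkowski inequality with its equality case [21].

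## 2 Local Criteria for Representability

### 2.1 Gluing and certificates

The first two lemmas are known in substance. Gluing of local pieces is used in [11]. The second lemma is an instance of the factorization theorem of [9], in the spirit of [19, 20].

**Lemma 2.1.** *A closed convex set $S$ is representable in each of the following cases:*

*(a) it is a finite union of representable sets;*

*(b) it is the union of the cones generated by finitely many representable sets;*

*(c) it is compact and locally representable at every boundary point.*

**Proof.** Write each nonempty piece as $S_i=\{y:\exists u,\ L_i(y,u)+g_i\in\mathcal K_i\}$, with $L_i$ linear and $\mathcal K_i$ a product of second order cones. Consider the homogenized conditions $L_i(y_i,u_i)+\lambda_ig_i\in\mathcal K_i$, $\lambda_i\ge0$. If $\lambda_i>0$, they say that $y_i/\lambda_i\in S_i$. If $\lambda_i=0$, they force $y_i$ to be a recession direction of $S$.

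Hence in case (a), $S$ is the set of sums $\sum y_i$ with $\sum\lambda_i=1$. In case (b), omit this normalization. Case (c) follows from (a) by a finite covering. $\square$

For a function $f$ and points $y,y'$, set

$$\Delta f=f(y')-f(y),\qquad D_f=\Delta f-\nabla f(y)^T(y'-y).$$

**Definition 2.1.** A *certificate* is a finite sum of terms $\alpha(y)\beta(y')(\Delta\ell)^2$, where $\alpha,\beta$ are bounded nonnegative functions and $\ell$ is linear.

**Lemma 2.2.** *Let $f$ be continuous on a full-dimensional polytope $\Omega$ and differentiable in its interior. If $D_f$ is a certificate for $y,y'\in\operatorname{int}\Omega$, then $f$ is representable on $\Omega$.*

**Proof.** Since $D_f\ge0$, the function $f$ is convex. Write $D_f=\sum_i\alpha_i(y)\beta_i(y')(\Delta\ell_i)^2$. Let $\mathcal L$ be the affine hull of the points

$$\Big(y',\ f(y'),\ \big(\beta_i(y'),\ \beta_i(y')\ell_i(y'),\ \beta_i(y')\ell_i(y')^2\big)_i\Big),\qquad y'\in\operatorname{int}\Omega .$$

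Consider the system

$$z\in\Omega,\qquad \big(z,\tau_0,(p_i,q_i,r_i)_i\big)\in\mathcal L,\qquad \begin{bmatrix}p_i&q_i\\q_i&r_i\end{bmatrix}\succeq0,\qquad\tau\ge\tau_0 .$$

It is solvable whenever $\tau\ge f(z)$. This is immediate for interior $z$, and follows for boundary $z$ by taking a convergent subsequence.

Conversely, for fixed $y$ the identity for $D_f$ is an affine relation among the listed points, so it holds on $\mathcal L$. Thus

$$\tau_0-f(y)-\nabla f(y)^T(z-y)=\sum_i\alpha_i(y)\big(r_i-2\ell_i(y)q_i+\ell_i(y)^2p_i\big)\ge0 .$$

Letting $y\to z$ along a segment from the interior gives $\tau_0\ge f(z)$. $\square$

### 2.2 Flags

**Definition 2.2.** A *flag* at $y^0\in\mathbb R^N$ is an ordered basis $v_1,\dots,v_N$. It defines coordinates by $y=y^0+\sum t_iv_i$. With $t_0=1$ and $0<\eta\le 1$, the *flag simplex* is

$$\Omega_\eta=\{y:\ 0\le t_i\le\eta t_{i-1},\ i=1,\dots,N\}.$$

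Its interior is parametrized by the ratios $s_i=t_i/t_{i-1}\in(0,\eta)$, and $t_i=s_1\cdots s_i$.

**Lemma 2.3.** *Assign a value of $\eta$ to every flag at $y^0$. Then finitely many of the resulting simplices cover a neighborhood of $y^0$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Fix a unit vector $v_1$. Give each flag $v_2,\dots,v_N$ at the point $v_1$ of the hyperplane $v_1+v_1^\perp$ the value of $\eta$ assigned to $v_1,\dots,v_N$. Finitely many of these simplices cover a neighborhood of $v_1$ in the hyperplane. The corresponding simplices at $y^0$ then cover all points $y^0+\rho v$ with $v$ near $v_1$ and $\rho\ge0$ small. Compactness of the unit sphere completes the proof. $\square$

Let $\mathcal A$ be the ring of rational functions of $s$ that are regular at $s=0$. We always take $\eta$ sufficiently small, and use two facts.

**(F1)** A nonzero affine function of $y$ equals some $t_i$ times an invertible element of $\mathcal A$. In particular, it has constant sign on $\operatorname{int}\Omega_\eta$. To see this, factor out the first of $t_0,\dots,t_N$ with a nonzero coefficient.

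**(F2)** If an element of $\mathcal A$ divided by a monomial in $s$ is bounded on $\operatorname{int}\Omega_\eta$, the quotient belongs to $\mathcal A$. Indeed, an uncancelled factor $s_i$ in the denominator would make it unbounded near a generic point of the face $s_i=0$.

### 2.3 Singular boundaries

The first criterion requires positive curvature but allows singularities along hyperplanes. Its last step, which perturbs a constant quadratic form, follows the approach of [20] to the smooth case.

**Proposition 2.1.** *Let $G$ be $C^1$ near $y^0$, with $G(y^0)=0$ and $\nabla G(y^0)\ne0$. Suppose finitely many hyperplanes divide a neighborhood of $y^0$ into open cells on each of which:*

*(i) $G$ is rational, and its denominator is a product of affine functions and of polynomials that do not vanish at $y^0$;*

*(ii) $\|\nabla^2G(y)\|\le C$, and $z^T\nabla^2G(y)z\ge c\|z\|^2$ for all $z\perp\nabla G(y)$.*

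*Then $\{G\le0\}$ is locally representable at $y^0$.*

**Proof.** Put $f=G+\lambda G^2$, so that $\nabla^2f=(1+2\lambda G)\nabla^2G+2\lambda\nabla G\nabla G^T$. Take $\lambda$ large and then a small box around $y^0$. There $\{f\le0\}=\{G\le0\}$, and $cI\preceq\nabla^2f\preceq CI$ on the cells. As $f$ is $C^1$, it is convex on the box. By Lemmas 2.1–2.3, it suffices to show that $D_f$ is a certificate on a small simplex of each flag at $y^0$.

*Step 1: a normal form.* By (F1) and (F2), $f\in\mathcal A$. Taylor's formula in $t_N$ gives

$$f=f_0+t_Nf_1+t_N^2e_{NN},$$

where $f_0$ and $f_1$ are the restrictions of $f$ and $\partial f/\partial t_N$ to $t_N=0$. The functions $f_0,f_1,e_{NN}$ are bounded, so they lie in $\mathcal A$ by (F2). In the variables $t_1,\dots,t_{N-1}$, the function $f_0$ has bounded Hessian and $f_1$ has bounded gradient. Expand $f_0$ to second order and $f_1$ to first order in $t_{N-1}$, and continue in this way. The result is

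$$f=\text{affine function}+\sum_{i\le j}t_it_j\,e_{ij}(s_1,\dots,s_i),\qquad e_{ij}\in\mathcal A.\tag{2.4}$$

*Step 2: the tangent gap.* Primes denote values at $y'$. Let $\mathcal B$ be the ring of finite sums of products $\alpha(s)\beta(s')$ with $\alpha,\beta\in\mathcal A$. Let $\mathfrak m$ be its ideal of elements vanishing at $s=s'=0$. Let $J$ be the ideal generated by the differences $\delta_i=t_i'-t_i$, where $\delta_0=0$. Direct calculation gives

$$t_{l-1}\Delta s_l=\delta_l-s_l'\delta_{l-1},\qquad t'_{l-1}\Delta s_l=\delta_l-s_l\delta_{l-1},\qquad t_{l-1}D_{s_l}=-\delta_{l-1}\Delta s_l .$$

The first two expressions lie in $J$, and therefore $t_{l-1}^2D_{s_l}\in J^2$.

If $e\in\mathcal A$ depends only on $s_1,\dots,s_i$, then

$$\Delta e=\sum_{l\le i}\frac{\partial e}{\partial s_l}\Delta s_l+\sum_{l,p\le i}b_{lp}\,\Delta s_l\Delta s_p,\qquad b_{lp}\in\mathcal B .$$

This is clear for polynomials, and extends to quotients by $\Delta(1/q)=-\Delta q/q^2+(\Delta q)^2/(q^2q')$. By the chain rule, $D_e$ is given by the same expression with $D_{s_l}$ replacing $\Delta s_l$ in the first sum.

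For $j\ge i\ge l$, the ratios $t_j/t_{l-1}$ and $t_j'/t'_{l-1}$ belong to $\mathfrak m$. Hence $t_j\Delta e$ and $t_j'\Delta e$ lie in $\mathfrak mJ$, and $t_it_jD_e\in\mathfrak mJ^2$. The product rule $D_{uv}=uD_v+vD_u+\Delta u\Delta v$ now yields

$$D_{t_it_je}=e\,\delta_i\delta_j+t_it_jD_e+(t_j'\delta_i+t_i\delta_j)\Delta e\ \in\ e(0)\delta_i\delta_j+\mathfrak mJ^2 .$$

Summing over (2.4), we obtain

$$D_f=q(\delta)+\sum_{i,j}h_{ij}\delta_i\delta_j,\qquad h_{ij}\in\mathfrak m,\tag{2.5}$$

where $q$ is a constant quadratic form. Letting $y'\to y$ and then $s\to0$ identifies $2q$ with a limit of Hessians of $f$. So $q$ is positive definite.

*Step 3: absorbing the remainder.* Each $h\in\mathfrak m$ is a sum of products $\alpha(s)\beta(s')$ in which one factor vanishes at $0$. If $|\alpha|\le A$ and $|\beta|\le B$, then

$$2(AB\pm\alpha\beta)=(A+\alpha)(B\pm\beta)+(A-\alpha)(B\mp\beta).$$

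Thus, given $\theta>0$, for small $\eta$ both $\theta+h$ and $\theta-h$ are sums of products of bounded nonnegative functions of $y$ and of $y'$. Therefore

$$4h\,\delta_i\delta_j+2\theta(\delta_i^2+\delta_j^2)=(\theta+h)(\delta_i+\delta_j)^2+(\theta-h)(\delta_i-\delta_j)^2$$

is a certificate. By (2.5), $D_f$ is a certificate plus the form $q(\delta)-N\theta\|\delta\|^2$. For small $\theta$ this form is a sum of squares. $\square$

### 2.4 Vanishing curvature

The second criterion applies to polynomials, and allows the curvature to degenerate.

**Proposition 2.2.** *Fix a flag and a polynomial $f$. Suppose $z^T\nabla^2f(y)z=\sum_{i,j}H_{ij}(y)\ell_i(z)\ell_j(z)$, where the $\ell_i$ are linear and $H$ is a symmetric polynomial matrix. Suppose there are monomials $w_i$ in $t$ such that, on $\operatorname{int}\Omega_\eta$,*

$$|H_{ij}|\le C\min(w_i,w_j),\qquad H\succeq c\operatorname{diag}(w_i).\tag{2.6}$$

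*Then $f$ is representable on $\Omega_\eta$ for sufficiently small $\eta$.*

**Proof.** Call a polynomial a *Handelman polynomial* if it is a nonnegative combination of products of affine functions that are nonnegative on $\Omega_\eta$; compare [10].

Let $u,w$ be monomials in $t$ with $u/w$ bounded. Pad them with factors $t_0$ to equal length, and sort their factors by index. The exponent of $s_l$ counts the factors with index at least $l$. So each factor of $u$ has index at least that of the corresponding factor of $w$. Replacing factors one at a time shows that $w-u$ is a Handelman polynomial. If $u\ne w$, so is $\eta w-u$.

By (F2) and (2.6), every monomial $u$ occurring in $H_{ij}$ has $u/w_i$ and $u/w_j$ bounded. Expand $\zeta^TH\zeta$ into multiples of terms $u\zeta_i\zeta_j$. The terms with $u=w_i=w_j$ add up to $\sum_w w\,q_w(\zeta)$, where $q_w$ is a constant form in the variables $\{\zeta_i:w_i=w\}$. Restricting (2.6) to these variables, dividing by $w$ and letting $s\to0$ shows that $q_w$ is positive definite.

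In any other term we may assume $u\neq w_i$. With $\theta=\sqrt\eta$,

$$\pm2u\zeta_i\zeta_j+\theta(w_i\zeta_i^2+w_j\zeta_j^2)=\frac u\theta(\zeta_i\pm\theta\zeta_j)^2+\frac{\eta w_i-u}{\theta}\zeta_i^2+\theta(w_j-u)\zeta_j^2 .$$

For small $\eta$, the added multiples of $\theta w_i\zeta_i^2$ can be subtracted from $\sum_w wq_w$ with each form remaining positive definite. Hence $z^T\nabla^2f(y)z$ is a sum of squares of fixed linear forms in $z$, weighted by Handelman polynomials in $y$. Insert this expression in

$$D_f=\int_0^1(1-\rho)\,(y'-y)^T\nabla^2f\big((1-\rho)y+\rho y'\big)(y'-y)\,d\rho .$$

Each affine factor $g$ becomes $(1-\rho)g(y)+\rho g(y')$. Expanding and integrating gives a certificate, and Lemma 2.2 applies. $\square$

## 3 Expected Constraint Violation

The following theorem will also describe the chance constraint (1.2) near the flat parts of its boundary.

**Theorem 3.1.** *Let $d$ be an affine image of a random vector whose law is a finite mixture of uniform distributions on polytopes of any dimensions. Then $y\mapsto E(d^Ty)_+$ is representable.*

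**Proof.** Let $X_1,\dots,X_m$ be independent standard exponential variables, and put

$$f(p)=E\Big(\sum_ip_iX_i\Big)_+,\qquad p\in\mathbb R^m .$$

The vector $X/\sum X_i$ is uniform on the standard simplex and independent of $\sum X_i$. After triangulation, $E(d^Ty)_+$ is therefore a nonnegative combination of functions of the form $f$ composed with linear maps. It suffices to represent the closed convex cone $\operatorname{epi}f$.

If $p_i>0>p_j$, the law of $p_iX_i+p_jX_j$ is a mixture of the laws of $p_iX_i$ and $p_jX_j$, with weight $p_i/(p_i-p_j)$ on the first. By induction, $f$ is rational on each open orthant, and its denominator is a product of such differences.

*Reduction to local pieces.* We have $f(p)=f(-p)+\sum p_i$, and $f=0$ for $p\le0$. By these facts, permutation symmetry and Lemma 2.1(b), it suffices to cover the region

$$p_1=1,\qquad p_2\le-1,\qquad p_i\le1\ \ (i\ge3)$$

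by finitely many polyhedra on which $f$ is representable. Compactify the region by allowing coordinates to equal $-\infty$, and fix a point of the compactification. Let $r$ be the number of its infinite coordinates, and write these coordinates as $-q_1,\dots,-q_r$. Collect the remaining coordinates, other than $p_1$, in a vector $y$, with value $y^0$ at the chosen point. By compactness, it suffices to represent $f$ on a set $\{\|y-y^0\|_\infty\le\eta,\ q_j\ge1/\eta\}$.

Let $\bar X$ collect the exponential variables multiplied by $y$. Put $\sigma_j=1/q_j$ and $\phi(u)=E(X_1+u)_+$, which equals $e^u$ for $u\le0$ and $1+u$ for $u\ge0$. Then

$$f=H(\sigma,y)\prod_j\sigma_j,\qquad H(\sigma,y)=\int_{\mathbb R^r_+}e^{-\sigma^Tz}\,E\,\phi\Big(y^T\bar X-\sum_jz_j\Big)\,dz .\tag{3.7}$$

The functions $\phi,\phi',\phi''$ are bounded by $4e^{u/4}$, and $\phi''$ is continuous except at $0$. The argument of $\phi$ vanishes only on a null set, because $r\ge1$ or $y^0\ne0$. Dominated convergence shows that $H$ is positive and $C^2$ near $(0,y^0)$.

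*Curvature.* We claim that $N(y)=H(0,y)^{1/(r+1)}$ has positive definite Hessian at $y^0$. If $r=0$, the Hessian is $E[\phi''(y^T\bar X)\bar X\bar X^T]$. This is positive definite because $y^0$ has a negative entry.

If $r\ge1$, put $W=X_1+y^T\bar X$, so that $H(0,y)=EW_+^{r+1}/(r+1)!$. The second derivative of $N$ in a direction $z\ne0$ is a positive multiple of

$$E[W_+^{r+1}]\,E[W^{r-1}(z^T\bar X)^2\,1_{W>0}]-\big(E[W_+^r\,z^T\bar X]\big)^2 .$$

This is positive by the Cauchy–Schwarz inequality, since $W$ involves $X_1$ and $z^T\bar X$ does not.

*Representation.* Choose $\kappa>0$ so large that $\tilde H(\sigma,y)=H(\sigma,y)\prod_j(1+\kappa\sigma_j)$ has positive derivative in each $\sigma_j$ at $(0,y^0)$. Define

$$G(\xi,y,w)=\tilde H(\xi_1^2,\dots,\xi_r^2,y)-w^{r+1}.$$

At $(0,y^0,N(y^0))$, this $C^2$ function vanishes and has nonzero gradient. Its Hessian there has a positive diagonal $\xi$-block and no entries coupling $\xi$ with $(y,w)$. By the claim, it is positive definite on the hyperplane orthogonal to the gradient.

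On each orthant in $(\xi,y)$, the denominator of $G$ consists of affine factors and factors $1+\xi_j^2$ or $1+\xi_j^2y_i$. Proposition 2.1 thus gives a box $B$ such that $\{G\le0\}\cap B$ is representable. Take $B$ so small that on it $w>0$ and $\tilde H$ increases in each $\sigma_j$.

By (3.7), $f\prod_j(q_j+\kappa)=\tilde H(\sigma,y)$. Hence, for $y$ near $y^0$ and all $q_j$ large, $\tau\ge f$ holds if and only if $\tau\ge0$ and there exist $\xi\ge0$ and $w$ with

$$(\xi,y,w)\in\{G\le0\}\cap B,\qquad \xi_j^2q_j\ge1,\qquad w^{r+1}\le\tau\prod_j(q_j+\kappa).$$

Sufficiency follows from the monotonicity of $\tilde H$. For necessity, take $\xi_j=\sqrt{\sigma_j}$ and $w=\tilde H^{1/(r+1)}$. The last two conditions are geometric mean inequalities, so the system is representable. $\square$

**Remark 3.1.** The conditional value-at-risk of $d^T\tilde x$ at level $\epsilon$ is nonpositive exactly when $\epsilon\beta+E(d^T\tilde x-\beta)_+\le0$ for some $\beta$ [17]. This constraint is therefore representable. The system for $f$ depends only on $m$, so in fixed dimension the representation has size linear in the number of simplices.

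## 4 Individual Chance Constraints

**Theorem 4.1.** *Let $K=-K$, $d=\hat d+Q\omega$ and $\epsilon\in(0,1/2]$. Then the set of $x$ satisfying*

$$\operatorname{Prob}\{d^T\tilde x\le0\}\ge1-\epsilon$$

*is representable.*

The constraint says that $(Q^T\tilde x,-\hat d^T\tilde x)$ belongs to the cone

$$\mathcal C=\{(y,\tau):\operatorname{Prob}\{y^T\omega>\tau\}\le\epsilon\}.$$

If $\epsilon=1/2$ or $k=1$, this cone is polyhedral. We therefore assume $\epsilon<1/2$ and $k\ge2$. Then $\mathcal C$ is generated by $S\times\{1\}$, where

$$S=\{y:F(y)\le\epsilon\},\qquad F(y)=\operatorname{Prob}\{y^T\omega>1\}.$$

The set $S$ is compact, and it is convex by [12, 14]. By Lemma 2.1, it remains to prove local representability at a boundary point $y^0$.

### 4.1 Curvature of the boundary

Consider an open cell of the arrangement of hyperplanes $\{y:y^Tv=1\}$, where $v$ ranges over the vertices of $K$. On this cell the cap $K\cap\{y^Tu\ge1\}$ has a fixed face lattice. Its vertices are vertices of $K$, or points of edges $[v,v']$ given by rational functions with denominator $y^T(v-v')$. Summing determinants over a fixed triangulation shows that $F$ satisfies condition (i) of Proposition 2.1.

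For $y$ near $y^0$, let $K_r=K\cap\{u:y^Tu=r\}$. Let $\mu_r$ be $(k-1)$-dimensional volume on $K_r$, divided by $\|y\|\operatorname{vol}K$. For a direction $z$, define

$$m_j(r)=\int(z^Tu)^j\,d\mu_r(u).$$

Thus $m_0$ is the density of $y^T\omega$, which is even and log-concave. Since $F(y^0)=\epsilon$, the sections with $r$ in a neighborhood of $[-1,1]$ pass through the interior of $K$. Their radial functions about interior points, and hence the $m_j$, are locally Lipschitz in $(y,r)$.

For a smooth $\chi$ supported near $1$, differentiate the identity

$$\int\chi(r)\operatorname{Prob}\{y^T\omega>r\}\,dr=E\int_{-\infty}^{y^T\omega}\chi(r)\,dr$$

once and twice in the direction $z$. This gives

$$z^T\nabla F(y)=m_1(1),\qquad z^T\nabla^2F(y)z=-m_2'(1),\tag{4.8}$$

where the second formula holds on the cells. So $F$ is $C^1$ near $y^0$, with bounded Hessian on the cells. Its gradient is nonzero, because $y^T\nabla F(y)=m_0(1)>0$.

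The next lemma is a quantitative form of the convexity theorem of [14].

**Lemma 4.1.** *Suppose $m_0(1)<m_0(0)$ at $y=y^0$. Then $z^T\nabla^2F(y)z\ge c\|z\|^2$ for all $y$ in the cells near $y^0$ and all $z\perp\nabla F(y)$.*

**Proof.** Let $z$ be a unit vector orthogonal to $\nabla F(y)$. The function $z^Tu$ has mean zero on $K_1$. It is not identically zero there, because $K_1$ spans $\mathbb R^k$. For $\theta\ge0$ put

$$\Phi(r,\theta)=\int z^Tu\;1_{\{z^Tu\ge\theta\}}\,d\mu_r(u).$$

This function is jointly log-concave by Prékopa's theorem. The symmetry of $K$ and the equation $m_1(1)=0$ give

$$\Phi(1,0)=\Phi(-1,0)=:b>0,\qquad m_2(r)=\int_0^\infty\big[\Phi(r,\theta)+\Phi(-r,\theta)\big]d\theta .$$

Let $L(r,\lambda)$ be the length of $\{\theta\ge0:\Phi(r,\theta)>\lambda\}$. For $0<\lambda<b$, the convex set $\{\Phi>\lambda\}$ meets both lines $r=\pm1$. So $L(\cdot,\lambda)$ is concave on $[-1,1]$, and

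$$M(r)=\int_0^b\big[L(r,\lambda)+L(-r,\lambda)\big]d\lambda$$

is even and concave there. By the layer-cake formula, $M(r)\le m_2(r)$, with equality at $r=1$. Consequently

$$-m_2'(1)\ge M(0)-M(1)=2\int_0^\infty\min\{\Phi(0,\theta),b\}\,d\theta-m_2(1).$$

The right side is continuous in $(y,z)$, including across the boundaries of the cells. By compactness it suffices to show that it is positive at $y=y^0$.

First we show that $\Phi(0,0)>b$. Up to a common factor, the numbers $\Phi(r,0)$ are the volumes of parallel sections of the convex body $\{(u,\rho):u\in K,\ 0\le\rho\le z^Tu\}$. By Brunn–Minkowski, $\Phi(0,0)\ge b$, and equality forces the sections at $r=-1,0,1$ to be translates. Their projections $K_r\cap\{z^Tu\ge0\}$ would then have equal volumes. By symmetry this would give $m_0(1)=m_0(0)$, contrary to the hypothesis.

Now let $\lambda\uparrow b$. Then $L(0,\lambda)\ge L(0,b)>0$. On the other hand $L(\pm1,\lambda)\to0$, because $\Phi(\pm1,\theta)<b$ for every $\theta>0$. Thus the nonnegative function $2L(0,\lambda)-L(1,\lambda)-L(-1,\lambda)$ is positive for $\lambda$ near $b$, and $M(0)>M(1)$. $\square$

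### 4.2 Proof of Theorem 4.1

If $m_0(1)<m_0(0)$ at $y^0$, Lemma 4.1 shows that Proposition 2.1 applies to $G=F-\epsilon$.

Otherwise $m_0$ is constant on $[-1,1]$. Take the sections $K_r$ with respect to $y^0$. The equality case of Brunn–Minkowski gives a vector $e$ such that $K_r=K_0+re$ for $|r|\le1$. The lateral facets of this prism lie in facets of $K$, so $K\subset K_0+\mathbb Re$. Hence

$$K=\{w+\rho e:\ w\in K_0,\ -g(-w)\le\rho\le g(w)\}$$

for a concave piecewise affine function $g\ge1$.

For $y$ near $y^0$, the inequality $y^T(w+\rho e)>1$ reads $\rho>\ell(w)$, where $\ell(w)=(1-y^Tw)/y^Te$ is uniformly close to $1$. With $w$ uniform on $K_0$, it follows that

$$F(y)=\frac{E\big(g(w)-\ell(w)\big)_+}{2Eg(w)}.$$

Put $\zeta=w+g(w)e$. Near $y^0$, the condition $F(y)\le\epsilon$ becomes

$$E(\zeta^Ty-1)_+\le2\epsilon\,Eg(w)\;e^Ty.\tag{4.9}$$

The law of $\zeta$ is a finite mixture of uniform distributions on facets of $K$. So (4.9) is representable by Theorem 3.1. $\square$

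### 4.3 Distributional robustness

Theorem 4.1 combines with the uniformity principle of [1, 2]. When $K$ is a box, the first family below is the class $\mathcal F_{\mathcal H}$ of [4].

**Corollary 4.1.** *Let $K=-K$ and $\epsilon\in(0,1/2]$. Let $\mathcal D$ be either of the following families:*

*(a) the densities on $K$ that are non-increasing functions of the norm with unit ball $K$;*

*(b) for $K=[-1,1]^k$, the products of even densities on $[-1,1]$ that are non-increasing on $[0,1]$.*

*Then the constraint $\inf_{\xi\sim\mathcal D}\operatorname{Prob}\{(\hat d+Q\xi)^T\tilde x\le0\}\ge1-\epsilon$ is representable.*

**Proof.** Both families contain the uniform distribution. Every member is a mixture of laws of $\Lambda\omega$, where $\Lambda$ is diagonal with entries in $[0,1]$, and is a multiple of the identity in case (a). The cone $\mathcal C$ is convex and invariant under $y\mapsto-y$. In case (b) it is also invariant under sign changes of single coordinates of $y$. So $(y,\tau)\in\mathcal C$ implies $(\Lambda y,\tau)\in\mathcal C$, and the robust constraint coincides with that of Theorem 4.1. $\square$

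**Remark 4.1.** A density proportional to $g^N$, with $g\ge0$ even, concave and piecewise affine on a symmetric polytope, is a marginal of the uniform distribution on $\{(u,\rho):|\rho_i|\le g(u),\ i=1,\dots,N\}$. Theorem 4.1 therefore covers it. These densities are dense in total variation among all even log-concave densities $e^{-\varphi}$. Indeed, take even coercive piecewise affine convex functions $\varphi_N\uparrow\varphi$, and apply dominated convergence to $(1-\varphi_N/N)_+^N$.

**Remark 4.2.** The polytope cannot be replaced by an arbitrary symmetric semialgebraic convex body. Let $K$ be the product of the unit disc and $[-1,1]$, and let $\epsilon<1/2$. For $w$ uniform on the disc, put

$$\gamma(\theta)=E(w_1-\cos\theta)_+=\tfrac1\pi\big(\tfrac23\sin^3\theta+\sin\theta\cos^2\theta-\theta\cos\theta\big).$$

The calculation leading to (4.9) shows that, for $\theta<\pi$ close to $\pi$, the boundary of $S$ in the plane $y_2=0$ is the arc

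$$y=(\rho,\,0,\,1-\rho\cos\theta),\qquad\rho=\frac{2\epsilon}{\gamma(\theta)+2\epsilon\cos\theta}.$$

If $S$ were semialgebraic, $\theta$ would be a semialgebraic function of $\cos\theta$, which is false. This convex chance constraint thus has neither an SOC nor a semidefinite representation.

## 5 Random Right-Hand Sides

In this section $K$ need not be symmetric. We begin with an estimate on the faces of a polytope whose facets move parallel to themselves.

**Lemma 5.1.** *Let $P(y)=\{u:Au\le h(y)\}$ be bounded, with $h$ affine, and fix a flag. For small $\eta$, the face lattice of $P(y)$ is constant on $\operatorname{int}\Omega_\eta$. The volume of each face, in its own dimension, is a polynomial comparable to a monomial in $t$. So is the total volume of the facets of each face of positive dimension.*

**Proof.** The vertices and their active constraints are determined by the signs of finitely many affine functions of $y$. By (F1) these signs are constant. So the vertices are affine in $y$, the edges have fixed directions, and the face volumes are polynomials. Each edge has length comparable to some $t_i$.

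Consider a face of dimension $r\ge1$, and let $Z$ be the Minkowski sum of its $\nu$ edges. The face contains a translate of $Z/\nu$ and is contained in a translate of $2Z$. Volume and surface area of convex bodies are monotone under inclusion, so we may replace the face by $Z$.

For $Z$, these quantities are positive combinations of the products of the lengths of $r$, respectively $r-1$, linearly independent edges. Choose independent edges greedily, in increasing order of their indices $i$. The resulting product dominates all the others up to a constant, throughout the simplex. $\square$

### 5.1 Joint chance constraints

We use the stability theorem of Figalli, Maggi and Pratelli [8]. For convex bodies $A,B\subset\mathbb R^k$ whose volumes $|A|,|B|$ are within a factor two of each other, it gives

$$|A+B|^{1/k}\ge\big(|A|^{1/k}+|B|^{1/k}\big)(1+c_k\alpha^2),\qquad\alpha=\min_u\frac{|A\,\triangle\,(u+\lambda B)|}{|A|},\tag{5.10}$$

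where $\lambda=(|A|/|B|)^{1/k}$ and $c_k>0$ depends only on $k$.

**Theorem 5.1.** *Let $a_1,\dots,a_m$ be fixed and let $b_1,\dots,b_m$ be affine functions of $\omega$. For every $\gamma_0>0$, the set of pairs $(x,\gamma)$ with $\gamma\ge\gamma_0$ and*

$$\operatorname{Prob}\{a_i^Tx+b_i\le0,\ i=1,\dots,m\}\ge\gamma^k$$

*is representable. In particular, (1.3) is representable for every $\epsilon\in(0,1)$.*

**Proof.** Inequalities that do not involve $\omega$ can be imposed directly. Let $n_j$ be the distinct unit normals of the other inequalities, viewed as inequalities in $\omega$, and of the facets of $K$. Put

$$P(h)=\{u:n_j^Tu\le h_j\ \text{for all }j\},\qquad V(h)=\operatorname{vol}P(h),\qquad v_0=\operatorname{vol}K .$$

The probability equals $V(h(x))/v_0$, where each $h_j(x)$ is a minimum of affine functions. With $\rho=\max_{u\in K}\|u\|$, the constraint holds exactly when some $h\le h(x)$ satisfies

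$$h/\gamma\in\mathcal V=\{h':\ \|h'\|_\infty\le\rho/\gamma_0,\ V(h')\ge v_0\}.$$

For necessity, take the support numbers of $P(h(x))$ as $h$. By homogenization it suffices to represent $\mathcal V$, which is compact and convex by Brunn–Minkowski. The case $k=1$ is polyhedral, so let $k\ge2$. We show that $\{V\ge v_0\}$ is locally representable at each $h^0$ with $V(h^0)=v_0$.

*Step 1: normalization.* Translating $P(h^0)$, assume $h^0>0$. Call $j$ *large* if $n_j$ is a facet normal of $P(h^0)$. Choose $k$ large indices with linearly independent normals. Since $V$ is invariant under translations of $P(h)$, we may fix $h_j=h_j^0$ for these indices. All directions $z$ below vanish on them.

Fix a flag at $h^0$ in the remaining variables. On the interior of its simplex, discard the indices that do not define facets of $P(h)$, since $V$ does not depend on them. Call the other non-large indices *small*. By Lemma 5.1, $V$ is a polynomial, and the relative boundary of facet $j$ has volume comparable to a monomial $w_j$.

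Subscripts on $V$ denote partial derivatives. Classically [21], $V_j$ is the volume of facet $j$. For $i\ne j$, $V_{ij}$ is a fixed positive multiple of the $(k-2)$-volume of the intersection of facets $i$ and $j$. Put $c_{ij}=h_ih_jV_{ij}$, so that

$$c_{ij}\ge0,\qquad\sum_{i\ne j}c_{ij}\asymp w_j .$$

For large $j$, we have $V_j\asymp w_j=1$. For small $j$, we have $V_j\to0$ as $s\to0$, so $V_j=o(w_j)$ by the isoperimetric inequality (trivially if $k=2$).

Homogeneity gives $\sum_ih_iV_{ij}=(k-1)V_j$, and translation invariance gives $\sum_iV_{ij}n_i=0$. Hence $|V_{ij}|\le C\min(w_i,w_j)$ for all $i,j$. We also obtain the identities

$$\mathcal E(z):=\sum_{i<j}c_{ij}\Big(\frac{z_i}{h_i}-\frac{z_j}{h_j}\Big)^2=-z^T\nabla^2Vz+(k-1)\sum_j\frac{V_j}{h_j}z_j^2,\tag{5.11}$$

$$\sum_{i\ne j}c_{ij}\Big(\frac{n_i}{h_i}-\frac{n_j}{h_j}\Big)=-(k-1)V_jn_j .\tag{5.12}$$

Our aim is to prove, for small $\eta$,

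$$\mathcal Q(z):=-z^T\nabla^2Vz+\frac{(z^T\nabla V)^2}{V}\ \ge\ c\sum_jw_jz_j^2 .\tag{5.13}$$

*Step 2: large facets.* Fix $h$ in the open simplex and a direction $z$. Put $\varphi(\tau)=V(h+\tau z)^{1/k}$. Apply (5.10) to $A=P(h)$ and $B=P(h+2\tau z)$, and note that $(A+B)/2\subset P(h+\tau z)$. As $\tau\downarrow0$,

$$\alpha\le C\tau\sqrt{-\varphi''(0)}+o(\tau),\qquad|\lambda-1|\le C\tau|z^T\nabla V|+o(\tau).$$

The minimizing body $u+\lambda B$ is $P(h')$, where $h_j'=\lambda(h_j+2\tau z_j)+n_j^Tu$. Since $\alpha\to0$, we have $u\to0$ and $h'\to h$. Moreover,

$$|P(h)\,\triangle\,P(h')|=V(h)+V(h')-2V(\min(h,h'))\ge c\max_{j\text{ large}}|h_j'-h_j|,$$

because all $V_j$ are nonnegative and those with large $j$ are bounded below.

Thus $|2\tau z_j+n_j^Tu|\le C(\alpha+|\lambda-1|)+o(\tau)$ for every large $j$. The $k$ fixed indices have $z_j=0$, so $\|u\|$ obeys a bound of the same form. Divide by $\tau$ and pass to the limit. Since $\mathcal Q(z)=-kV^{1-1/k}\varphi''(0)+(z^T\nabla V)^2/(kV)$, the result is

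$$\sum_{j\text{ large}}z_j^2\le C\big(-\varphi''(0)+(z^T\nabla V)^2\big)\le C\mathcal Q(z).\tag{5.14}$$

The constants are uniform for $h$ near $h^0$.

*Step 3: small facets.* By (F2), $c_{ij}/w_j$ has a limit as $s\to0$. Draw an arrow $j\to i$ when this limit is positive. Every $j$ has an outgoing arrow, and $j\to i$ implies $c_{ij}\ge cw_j$ and $w_i\ge cw_j$.

For small $j$, divide (5.12) by $w_j$ and let $s\to0$. This expresses $n_j/h^0_j$ as a convex combination of the points $n_i/h_i^0$ with $j\to i$. All these points are distinct.

It follows that some large index can be reached from every small one. Otherwise the reachable indices would give a finite set of points, each a convex combination of the others. This is impossible at an extreme point of the set.

Along a path from $j$ to a large index, all the coefficients in $\mathcal E$ are at least $cw_j$. Summing differences along these paths gives

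$$\sum_jw_jz_j^2\le C\mathcal E(z)+C\sum_{j\text{ large}}z_j^2 .$$

By (5.11), (5.14) and the estimate $V_j=o(w_j)$ for small $j$, the right side is at most $C\mathcal Q(z)+o(1)\sum_jw_jz_j^2$. This proves (5.13).

*Step 4: conclusion.* Let $f=(v_0-V)+(v_0-V)^2/v_0$. Near $h^0$, we have $\{f\le0\}=\{V\ge v_0\}$ and $z^T\nabla^2fz\ge\mathcal Q(z)/2$. The entries of $\nabla^2f$ are bounded by $C\min(w_i,w_j)$. By Proposition 2.2, $f$ is representable on a small simplex of the flag. Lemmas 2.3 and 2.1 finish the proof. $\square$

### 5.2 Expected recourse

**Theorem 5.2.** *Suppose $\{\pi\ge0:W^T\pi=q\}$ is nonempty and $b$ is an affine function of $\omega$. Then the function*

$$x\mapsto E\,\min_v\{q^Tv:\ Wv\ge b-Tx\}$$

*is representable, where the minimum is $+\infty$ if the program is infeasible.*

**Proof.** The function is finite exactly when the second stage is feasible at every vertex of $K$, which is a polyhedral condition on $x$. On this polyhedron, linear programming duality expresses it as an affine substitution in

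$$\psi(y)=E\max_j\,(g_j^T\omega+y_j).$$

The function $\psi$ is monotone, so we may merge repeated vectors $g_j$ and assume they are distinct. Adding a constant to all coordinates of $y$ adds it to $\psi$. For a suitable $C$, raising every coordinate to at least $\max_jy_j-C$ does not change $\psi$. It therefore suffices to represent $\psi$ on a box.

The derivative $\partial\psi/\partial y_j$ is the probability of the polytope $K^j(y)\subset K$ on which index $j$ attains the maximum. On the interior of a small flag simplex, $\psi$ is thus a polynomial. Differentiating these volumes gives

$$z^T\nabla^2\psi(y)z=\sum_{i<j}\frac{\operatorname{vol}_{k-1}\big(K^i(y)\cap K^j(y)\big)}{\|g_i-g_j\|\operatorname{vol}K}\,(z_i-z_j)^2 .$$

By Lemma 5.1, each coefficient is zero or comparable to a monomial. Proposition 2.2 applies with diagonal $H$, and Lemmas 2.3 and 2.1 conclude the proof. $\square$

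**Remark 5.1.** If all data are real algebraic numbers, the representations in this paper can be computed in finite time. The sets have computable semialgebraic descriptions, and the existence of a representation of a given size is decidable by the Tarski–Seidenberg theorem. Our theorems guarantee that a search over increasing sizes terminates.

## 6 Applications

We return to the two models discussed in [4].

### 6.1 Portfolio optimization

Let the returns be $r=\hat r+Q\omega$ with $K=-K$, and let $p$ be the portfolio after trading. Maximize $\hat r^Tp$ subject to proportional transaction costs, no short sales, and the shortfall constraint

$$\operatorname{Prob}\{r^Tp\ge w_{\rm low}\}\ge1-\epsilon,\qquad\epsilon\le1/2 .$$

By Theorem 4.1, this problem is exactly a finite SOC program. By Corollary 4.1, this remains true if the factors are known only to be independent, with even non-increasing densities on given intervals.

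### 6.2 Model predictive control

Consider a linear system with independent additive disturbances, each uniform on a polytope. Over a finite horizon, the stacked outputs have the form $Y=Y_0+G_uU+G_v\omega$, where $U$ is the open-loop input sequence and $K$ is a product of polytopes. The requirement

$$\operatorname{Prob}\{Y_{\min}\le Y\le Y_{\max}\}\ge1-\epsilon$$

bounds the probability of any violation during the horizon. By Theorem 5.1, minimizing an expected convex quadratic cost under this requirement and input bounds is exactly a finite SOC program. The risk does not have to be divided among outputs or time steps.

## 7 Conclusions

Under uniform distributions on polytopes, several classical convex models of stochastic linear programming have exact finite SOC counterparts. These are conditional value-at-risk constraints, joint chance constraints and expected recourse with random right-hand sides, and individual chance constraints with symmetric support and $\epsilon\le1/2$. The last case settles the existence of an exact conic counterpart for the box model of [4]. Useful bounds on the size of the representations remain open, as does the case of general recourse with a random technology matrix.
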